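# Sharp Rates for Shared-Target Critics in Robust Actor–Critic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust actor–critic methods fit the critic in mean square, although an adversary can concentrate on states that a mean square barely registers. Huang, Kang, Shu and Ying (2026) bound the resulting critic error by $\delta^{2/(q+2)}$, where $\delta$ is the approximation rate of the critic network and $q$ is the state dimension. We prove that this exponent is exact under Wasserstein uncertainty as soon as the auxiliary network in the minimax criterion exceeds the critic network in size by a factor $1+o(1)$. The lower bound covers every critic class of the same complexity that contains a coarse spline class. It holds with on-policy queries, bounded densities, a known model and exact optimization. Under Kullback–Leibler uncertainty we obtain $\delta^{2/q}$ for $q\ge3$. The error reverses action rankings. For an actor driven by one backup of the critic, this yields matching upper and lower bounds on the Wasserstein-robust return. In contrast, using one spline class in both roles gives critic and return error $\delta$ for all four standard uncertainty sets. Enlarging the auxiliary class can therefore make a robust critic polynomially worse.

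## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its return under the least favorable dynamics near a nominal model (Iyengar, 2005; Nilim and El Ghaoui, 2005). On continuous spaces, the robust action value is often fitted by making a Bellman residual small in mean square. Passing from the residual to the value is delicate. A Wasserstein ($W_1$), total variation (TV) or Kullback–Leibler (KL) adversary can place substantial mass on a very small set of states. The usual concentrability argument then fails, even for on-policy data with bounded densities.

Huang et al. (2026), cited below as HKSY, replace concentrability by Lipschitz interpolation. Let $q$ be the state dimension, $d$ the state–action dimension and $n$ the critic sample size, and put $\delta=n^{-1/(d+2)}$. Their shared-target minimax critic has residual $\widetilde O(\delta)$. Interpolation gives critic error $\widetilde O(\delta^{2/(q+2)})$ for $W_1$, TV and KL, and return error $\widetilde O(\delta^{2/(d+3)})$. Only the Pearson $\chi^2$ critic keeps the rate $\delta$. These bounds assume that the whole residual could sit in one spike, so they leave open whether an actual minimizer is ever this bad.

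In this work, we show that a minimizer can be forced to create such a spike. By changing its values by $h$ on a set of states of diameter $h$, a critic can change the adversary's response and erase the fine structure of its own Bellman image. The change costs $h^{q+2}$ in the criterion and saves about $\delta^2$. It is therefore profitable up to $h\approx\delta^{2/(q+2)}$.

### 1.1 Contributions

- We show that the Wasserstein critic exponent of HKSY is exact for every admissible critic class paired with a slightly enlarged auxiliary class. This includes their ReLU networks and plain residual least squares. For KL, the lower bound has $q$ in place of $q+2$. In high state dimension, a polynomial loss survives any fixed amount of smoothness of the dynamics (Theorem 4.3).
- We improve the return rate from $\delta^{2/(d+3)}$ to $\delta^{2/(q+2)}$ by weighting the actor with one backup of the critic. Under Wasserstein uncertainty we prove a matching lower bound (Theorem 4.4).
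- We show when the loss can be avoided. Equal spline classes give rate $\delta$ for both critic and return, and under TV so does spline residual least squares (Theorem 4.5). Equality of the two classes is not sufficient by itself (Proposition 4.6).

The table lists root-mean-square critic errors without logarithmic factors.

| Set | HKSY upper bound | Lower bound, every critic class with enlarged auxiliary class | Lower bound, one pair of equal classes | Upper bound, equal spline classes |
|---|---|---|---|---|
| $W_1$ | $\delta^{2/(q+2)}$ | $\delta^{2/(q+2)}$ | $\delta^{2/(q+2)}$ | $\delta$ |
| KL | $\delta^{2/(q+2)}$ | $\delta^{2/q}$ for $q\ge3$ | $\delta^{2/(q+2)}$ | $\delta$ |
| TV | $\delta^{2/(q+2)}$ | no loss for splines | $\delta^{2/(q+2)}$ | $\delta$ |
| $\chi^2$ | $\delta$ | – | – | $\delta$ |

### 1.2 Related work

**Robust value estimation.** HKSY is the closest work and contains upper bounds only. Cheng et al. (2026) minimize a squared robust residual over ReLU networks. They obtain value bounds under a concentrability condition and an information-theoretic lower bound of the usual regression order. Tamar et al. (2014) study robust projected equations with linear features. Our lower bounds concern the estimator and are polynomially larger than the regression rate.

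**Residuals and projected fixed points.** The shared-target criterion goes back to Antos et al. (2008), who showed that equal linear classes reduce it to least-squares temporal differences. Chen and Jiang (2019) analyze it with two classes, and Jiao et al. (2026) use it with a generative actor. Scherrer (2010) compares residual minimization with projected fixed points, and Amortila et al. (2023) determine optimal linear approximation factors. Golowich and Moitra (2024) prove a square-root dependence on inherent Bellman error under single-policy coverage. These results are nonrobust. The loss found here is caused by the adversary and occurs under full coverage.

**Proof techniques.** We use a standard entropy count and the convex-combination step of Maurey, Jones and Barron (see Barron, 1993). The spline bound adapts the local perturbation method of Schmidt-Hieber and Zamolodtchikov (2024), which is developed further for sup-norm regression in arXiv:2612.09358. The usefulness of sup-norm stable fits in dynamic programming goes back to Gordon (1995).

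### 1.3 Paper organization

Section 2 fixes the model and function classes, Section 3 describes the method under study, and Section 4 states the results. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=[0,1]^q$, $\mathcal A=[0,1]^{d_{\mathcal A}}$ and $\mathcal Z=\mathcal X\times\mathcal A$, with $q,d_{\mathcal A}\ge1$ and $d=q+d_{\mathcal A}$. Write $z=(x,a)$, and let $x_1,a_1$ be the first coordinates of $x,a$. The reward $r$ takes values in $[0,\bar r]$, the discount is $\gamma\in(0,1)$, and $B=\bar r/(1-\gamma)$. The Euclidean norm is $|\cdot|$, and Lipschitz constants refer to the maximum norm. Put
$$\delta=n^{-1/(d+2)},\qquad \ell=\log n,\qquad \delta_0=1/\lceil 1/(\delta\ell)\rceil\asymp\delta\ell .$$
All statements are for sufficiently large $n$. Implicit constants may depend on every fixed parameter, but not on $n$. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\ell$.

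### 2.2 Robust MDP

Fix $D\in\{W_1,\mathrm{TV},\mathrm{KL},\chi^2\}$ and $\rho>0$, with Euclidean cost for $W_1$ and $\rho\le1$ for TV. For a law $P$ and a continuous function $v$ on $\mathcal X$, let
$$R_P(v)=\inf\Big\{\int v\,dP':\ D(P'\Vert P)\le\rho\Big\}.$$
We use two dual formulas (HKSY, Lemma 2.1), the second for $0\le v\le B$:
$$\mathrm{KL}:\quad R_P(v)=\sup_{u>0}\Big[-u\log\int e^{-v/u}dP-u\rho\Big],\tag{1}$$
$$\mathrm{TV}:\quad R_P(v)=\rho\min v+\max_{0\le u\le B}\Big[\int\min(v,u)\,dP-\rho u\Big].\tag{2}$$

Let $P_0(\cdot\mid z)$ be the nominal kernel. For a weakly continuous policy $\pi$, define
$$V_Q(x)=\int Q(x,a)\pi(da\mid x),\qquad \mathcal BQ(z)=r(z)+\gamma R_{P_0(\cdot\mid z)}(V_Q).$$
Under Assumption 4.1 below, $\mathcal B$ is a sup-norm $\gamma$-contraction. Its fixed point is the robust action value $Q^\pi$, and $V^\pi=V_{Q^\pi}$. Replacing the policy average by a maximum gives $Q^\star\ge Q^\pi$ and $V^\star$. The return error for an initial law $\nu$ is $\operatorname{Reg}(\pi)=\int(V^\star-V^\pi)\,d\nu$ (HKSY, Lemma D.2).

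### 2.3 Networks and splines

Fix $L_0\ge\max\{1,B\}$ and set $L=L_0/d$. Let $\mathrm{Lip}$ denote all $L_0$-Lipschitz maps $\mathcal Z\to[0,B]$.

**ReLU networks.** An *HKSY class* consists of the members of $\mathrm{Lip}$ realized with $J\asymp\ell$ hidden layers, width at most $W\asymp\delta^{-d}$, and at most $S\asymp\delta^{-d}\ell^3$ nonzero parameters, each bounded by $L_0$. The class $\mathcal G_0$ of *small networks* is defined in the same way, with at most $\log\ell$ hidden layers and $\delta^{-d}/\ell$ nonzero parameters.

**Splines.** Let $\mathcal V=\mathcal Z\cap\delta_0\mathbb Z^d$. Piecewise affine interpolation on the Kuhn triangulation is
$$Ig(z)=\int_0^1 g\big(\delta_0\lfloor z/\delta_0+u\mathbf 1\rfloor\big)\,du=\sum_{z'\in\mathcal V}g(z')\Lambda_{z'}(z),\tag{3}$$
where
$$\delta_0\Lambda_{z'}(z)=\big(\delta_0-\max_i(z_i-z_i')_+-\max_i(z_i'-z_i)_+\big)_+.$$
Let $\mathcal S$ be the set of all $Ig$ with $g:\mathcal V\to[0,B]$ being $L$-Lipschitz. This set is compact and convex.

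## 3 Methodology

This section describes the HKSY method with exact Bellman targets and an exactly fitted actor. Removing the model, integration and score errors isolates the leading terms of their bounds, which depend on $n$ alone.

### 3.1 Robust critic estimation

Draw $n$ independent queries from $\mu(dx,da)=\mu_{\mathcal X}(dx)\pi(da\mid x)$, where $\mu_{\mathcal X}$ is the state law of a nominal rollout at a fixed positive time. Let $\mu_n$ be the empirical law. Write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the $L^2$ norms under $\mu$ and $\mu_n$. For a critic class $\mathcal Q$ and an auxiliary class $\mathcal O$, the shared-target criterion is
$$\mathcal L(Q)=\|Q-\mathcal BQ\|_n^2-\inf_{O\in\mathcal O}\|O-\mathcal BQ\|_n^2 .\tag{4}$$

Unless exact minimization is specified, $\widehat Q$ is any member of $\mathcal Q$ with $\mathcal L(\widehat Q)\le\inf_{\mathcal Q}\mathcal L+1/n$. A uniform target error $\zeta$ changes (4) by at most $2B\zeta$. Thus $\widehat Q$ also covers minimizers computed from targets accurate to $1/(4Bn)$.

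### 3.2 Policy improvement

Fix $\epsilon\in(0,1)$ and $\lambda\in(0,1]$, and put $\eta=\epsilon(1+B/\lambda)^{-1/2}$. Let $\mathsf K_t$ be the symmetric kernel that adds $N(0,t^2\mathrm{Id})$ noise and reflects the result into the cube.

Start from the uniform policy $\pi_0$. Round $k$ fits $\widehat Q_k$ on fresh queries under $\pi_k$ and selects a signal $F_k$. Write $Z_k(u)=\int e^{F_k(u,a)/\lambda}\pi_k(da\mid u)$. At state $x$, the policy $\pi_{k+1}$ plays uniformly with probability $\epsilon$. Otherwise it proceeds as follows.

1. Draw $U\sim\mathsf K_\epsilon(x,\cdot)$, then draw $U'$ with density proportional to $\mathsf K_\eta(U,u)Z_k(u)$.
2. Draw $A'$ from $e^{F_k(U',a)/\lambda}\pi_k(da\mid U')/Z_k(U')$.
3. Pass $A'$ through $\mathsf K_\eta$ and then $\mathsf K_\epsilon$, and play the result.

The *direct actor* uses $F_k=\widehat Q_k$ and is the HKSY actor without estimation error. The *backed-up actor* uses $F_k=\mathcal B_k\widehat Q_k$, where $\mathcal B_k$ is the operator of $\pi_k$. Both return $\pi_K$.

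## 4 Theoretical guarantees

We state the conditions first, then the critic and return bounds, and finally the results for special classes.

**Assumption 4.1 (Transition regularity).** The reward is $L_r$-Lipschitz. The nominal density satisfies $0<p_-\le p_0(y\mid z)\le p_+$ and is $L_p$-Lipschitz in $z$. Moreover, $L_r+3\gamma BL_p/p_-\le L$.

Under this assumption, $\mathcal BQ$ is $L$-Lipschitz for every continuous $Q:\mathcal Z\to[0,B]$ (HKSY, Lemma B.3). The density of $\mu_{\mathcal X}$ lies in $[p_-,p_+]$.

**Assumption 4.2 (Function classes).**

(a) $\mathcal S\subseteq\mathcal Q\subseteq\mathcal O\subseteq\mathrm{Lip}$, and $\mathcal Q$ has a sup-norm $1/n$-net with at most $\exp(\delta^{-d}\ell^6)$ elements.

(b) $(1-\theta)Q+\theta g\in\mathcal O$ whenever $Q\in\mathcal Q$, $g\in\mathcal G_0$ and $\theta\in[0,1]$.

*Remark 4.1.* An HKSY class contains $\mathcal S$ by Lemma D.1 below, and its $1/n$-entropy is $O(\delta^{-d}\ell^5)$ (HKSY, Lemma B.4). Placing a small network in parallel shows that (b) holds when $\mathcal O$ has the same depth, weight bound and Lipschitz bound, with width and size larger by a factor $1+o(1)$. Both classes then have the orders prescribed in HKSY's Lemma 4.3. The choice $\mathcal O=\mathrm{Lip}$ also satisfies (b) and turns (4) into residual least squares.

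For an integer $s\ge1$, call a sequence of MDPs *$s$-smooth* if the following hold with constants independent of $n$:

- Assumption 4.1 is satisfied and $\bar r/4\le r\le3\bar r/4$.
- The density $p_0$ is infinitely differentiable, with bounded derivatives through order $s$.
- For $y$ in a fixed neighborhood of $\partial\mathcal X$, $p_0(y\mid z)$ equals a fixed smooth function of $y$.

Such MDPs satisfy HKSY's Assumption 4.1 with Hölder index $s$.

**Theorem 4.3 (Critic error).** *Let Assumption 4.2 hold and let $\pi$ be uniform. Each bound below holds with probability at least $1-2/n$, for every choice of $\widehat Q$.*

*(i) For every $D$ and every MDP satisfying Assumption 4.1,*
$$\|\widehat Q-Q^\pi\|_\mu=\widetilde O(\delta^{2/(q+2)}).$$

*(ii) Let $D=W_1$, $0<\rho<\sqrt q$ and $2s<q+2$. There is an $s$-smooth sequence of MDPs for which*
$$\inf_{v:\mathcal X\to\mathbb R}\|\widehat Q-Q^\pi-v\|_\mu=\widetilde\Omega(\delta^{2s/(q+2)}).$$

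*(iii) Let $D=\mathrm{KL}$, $\rho>0$ and $2s<q$. There is an $s$-smooth sequence of MDPs for which*
$$\inf_{v:\mathcal X\to\mathbb R}\|\widehat Q-Q^\pi-v\|_\mu=\widetilde\Omega(\delta^{2s/q}).$$

*Remark 4.2.* Part (i) restates the HKSY rate for general classes. Together with (ii) for $s=1$, it shows that the worst-case mean squared error under $W_1$ is
$$n^{-4/[(d+2)(q+2)]}$$
up to logarithms, which is the leading term of their Lemma 4.3(i). The condition $\rho<\sqrt q$ excludes only balls containing every law on $\mathcal X$. The infimum over $v$ shows that no state baseline removes the error.

**Theorem 4.4 (Last-iterate robust return).** *Let Assumption 4.2 hold.*

*(i) Take $\epsilon=\delta^{2/(q+2)}$, $\lambda=\epsilon/\ell$ and $K=\lceil\ell/\log(1/\gamma)\rceil$. Under Assumption 4.1, for every $D$ and $\nu$, the backed-up actor satisfies*
$$\mathbb E\operatorname{Reg}(\pi_K)=\widetilde O(\delta^{2/(q+2)}).$$

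*(ii) Let $\nu$ be uniform. On the MDPs of Theorem 4.3(ii) and (iii), respectively,*
$$\mathbb E\operatorname{Reg}(\pi_K)=\widetilde\Omega(\delta^{2s/(q+2)})\qquad\text{and}\qquad \mathbb E\operatorname{Reg}(\pi_K)=\widetilde\Omega(\delta^{2s/q}).$$
*For the backed-up actor, this holds for all $K\le\ell^2$ and $\epsilon,\lambda\ge\delta$. For the direct actor, it holds for all $K\le\ell^2$, $\lambda=\epsilon/\ell$ and $\epsilon\ge\delta^\beta$, where $\beta<2/(d_{\mathcal A}+3)$ is fixed.*

The next theorem shows that the loss can be removed without enlarging the critic.

**Theorem 4.5 (Spline critics).** *Let Assumption 4.1 hold, let $\mathcal Q=\mathcal S$, and minimize (4) exactly. Suppose that either*

*(i) $\mathcal O=\mathcal S$ and $D$ is any of the four sets, or*

*(ii) $\mathcal O=\mathrm{Lip}$, $D=\mathrm{TV}$ and $\bar r/4\le r\le3\bar r/4$.*

*If $\pi(da\mid x)\ge\delta\,da$, then $\|\widehat Q-Q^\pi\|_\infty\lesssim\delta\ell$ with probability at least $1-1/n$. With $\epsilon=\delta$, $\lambda=\epsilon/\ell$ and $K=\lceil\ell/\log(1/\gamma)\rceil$, the direct actor satisfies, for every $\nu$,*
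$$\mathbb E\operatorname{Reg}(\pi_K)=\widetilde O(n^{-1/(d+2)}).$$

**Proposition 4.6 (Equal classes do not suffice).** *Let $D\in\{W_1,\mathrm{TV},\mathrm{KL}\}$ and let $\pi$ be uniform. There are classes $\mathcal Q=\mathcal O\subseteq\mathcal G_0$ satisfying Assumption 4.2(a), and MDPs with $p_0\equiv1$ satisfying Assumption 4.1, such that the exact minimizer has*
$$\|\widehat Q-Q^\pi\|_\mu=\widetilde\Omega(\delta^{2/(q+2)})$$
*with probability at least $1-1/n$.*

*Remark 4.3.* Fix $\mathcal Q=\mathcal S$ and $D=W_1$. The worst-case error is $\widetilde O(\delta)$ when $\mathcal O=\mathcal S$ and $\widetilde\Omega(\delta^{2/(q+2)})$ when $\mathcal O$ is an HKSY class. Hence Assumption 4.2(b) cannot be dropped from Theorem 4.3. Proposition 4.6 shows that approximation, entropy and Lipschitz bounds alone cannot improve any of the three slow HKSY exponents, even for equal classes.

## 5 Conclusion

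The slow Wasserstein rate of the shared-target critic is a property of the estimator. A slightly richer auxiliary class rewards the critic for misrepresenting the states that the adversary targets, and the resulting error reaches the policy. Equal spline classes remove this incentive.

Three questions remain open. The KL exponent valid for every class lies between $2/(q+2)$ and $2/q$. For the direct actor, our return lower bound does not match the HKSY upper bound $\delta^{2/(d+3)}$. Finally, we do not determine the rate of exact minimizers when $\mathcal Q$ and $\mathcal O$ are the same full HKSY class. In that case our proof shows only that the Wasserstein lower bound is attained by a critic within $o(\delta^2)$ of the minimum, namely the function $f$ in Lemma A.1.

## Appendix

Appendix A constructs the hard instances and proves the critic bounds. Appendix B treats the return, and Appendix C treats the special classes. Appendix D collects the interpolation, residual and actor estimates used throughout.

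## A Proof of Theorem 4.3

After defining the instances, we show in Lemma A.1 that the true robust value responds to a scalar parameter of the kernel, while some critic with a small residual does not. Lemma A.2 shows that minimizers of (4) must suppress this response.

**Scales.** Let $q_D=q+2$ for $W_1$ and $q_D=q$ for KL. Define
$$b=\frac1{4\lceil\ell^4/\delta\rceil},\qquad T=\lceil\ell^{5d}\rceil,\qquad \xi=\frac{b^s}{T^2},\qquad h=\Big(\frac\xi T\Big)^{2/q_D}.$$
Up to logarithms, $h=\delta^{2s/q_D}$. Since $2s<q_D$, both $h$ and $\delta/h$ decay polynomially in $n$. In particular, $\xi\le\delta_0=o(h/\ell^3)$. Below, $c$ and $\kappa$ are sufficiently small positive constants.

**Regions.** Put
$$\mathcal Z_0=\{x_1\le\tfrac14\},\qquad \mathcal Z_-=\{x_1\ge\tfrac45,\ a_1\le\tfrac15\},\qquad \mathcal Z_+=\{x_1\ge\tfrac45,\ a_1\ge\tfrac45\}.$$
Fix a smooth $w_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and $1$ on $[1/2,\infty)$. Let $w(z)=w_0(x_1-a_1)$. Then $w=Iw=0$ on $\mathcal Z_0\cup\mathcal Z_+$, and $w=Iw=1$ on $\mathcal Z_-$.

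Tile $\mathcal Z_0$ by $N=b^{-d}/4$ cubes of side $b$, with centers $z^i$. The *core* of cube $i$ is $\{\|z-z^i\|_\infty\le(1/2-\kappa)b\}$. The cores have total volume at least $1/5$. The rest of $\mathcal Z_0$, called the *rim*, has volume at most $d\kappa/2$.

Let $\chi_i$ be rescaled copies of one smooth $[0,1]$-valued function, each supported in its cube and equal to one on the core. Set $\varphi=\sum_i\sigma_i\chi_i$. The bits $\sigma_i\in\{0,1\}$ are chosen in Lemma A.2.

**The MDP.** Define
$$p_0(y\mid z)=\bar p(y)+t(z)j(y),\qquad t(z)=t_1(1-w(z))+\xi\varphi(z),$$
$$r(z)=\frac{\bar r}2+r_1(x)+\frac{\gamma\Delta}2Iw(z).$$
Here $j$ is a fixed smooth function with compact support in the open cube and $\int j=0$. The remaining choices depend on $D$.

- For $W_1$, take $\bar p(y)\propto\exp(\tau\sum_iy_i)$ with $\tau$ chosen so that $\int|y|\bar p(y)\,dy=\rho$. This is possible because the mean tends to $0$ and $\sqrt q$ as $\tau\to\mp\infty$. Require $\int|y|j(y)\,dy=1$, and set
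$$t_1=h,\qquad r_1=c\,I(|x|),\qquad\Delta=ch/3.$$
- For KL, take $\bar p=1$. Require $|j|\le1$, support in $\{y_1<1/4\}$, and $j=-1$ near some point $y_0$. Set
$$t_1=c,\qquad r_1(x)=-c(h-\|x-y_0\|_\infty)_+,\qquad\Delta=h/\ell^3.$$

Fix $t_*,p_-,p_+>0$ such that $p_t=\bar p+tj$ takes values in $[p_-,p_+]$ for $|t|\le2t_*$. For small $c$, we have $t_1+\xi\le t_*$ and $L_r,L_p=O(c)+o(1)$. Since $\xi\le b^s$, the sequence is $s$-smooth.

Write $G_v(t)=R_{p_t}(v)$. Joint convexity of $D$ makes $G_v$ convex. If $0\le v\le B$, then $G_v$ takes values in $[0,B]$ on $[-2t_*,2t_*]$. It is therefore $(B/t_*)$-Lipschitz on $[-t_*,t_*]$.

**Lemma A.1.** *For every choice of bits and every weakly continuous $\pi$:*

*(a) $G_V(t_1)-G_V(0)\ge\Delta$ for $V\in\{V^\pi,V^\star\}$.*

*(b) There is $f\in\mathcal S$ such that $G_{V_f}$ is constant on $[0,t_1+\xi]$, $|f-\mathcal Bf|\lesssim h$, and $f=\mathcal Bf$ outside a set of states of volume $O(h^q)$.*

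*Proof.* The Bellman equation gives $V=V_0+r_1+E$, where $V_0=\bar r/2+\gamma G_V(t_1)$ and $E(x)$ is the average or maximum over $a$ of
$$\frac{\gamma\Delta}2Iw(x,a)+\gamma\big[G_V(t(x,a))-G_V(t_1)\big].\tag{5}$$
In particular, $|E|\le C\xi$ on $\{x_1\le1/4\}$.

*Wasserstein uncertainty.* Here $|E|\lesssim h$ everywhere. Also $r_1(0)=0$ and $r_1\ge c|x|$ by Lemma D.1. Since $c|x|/2\ge c/8$ when $x_1>1/4$, we obtain
$$V(x)\ge V_0-C\xi+\frac c2|x|,\qquad V(0)\le V_0+C\xi.$$
The mean of $|y|$ under $p_t$ is $\rho+t$. The point mass at the origin is thus feasible at $t=0$. At $t=h$, every feasible law gives $|y|$ a mean of at least $h$. Hence $G_V(h)-G_V(0)\ge ch/2-2C\xi\ge\Delta$.

For (b), take
$$f=\frac B2+\frac{2\gamma ch}{1-\gamma}+c\,I\big(\max\{|x|,2h\}\big)+\frac{\gamma\Delta}2Iw .$$
The function $V_f$ attains its minimum $B/2+2ch/(1-\gamma)$ throughout $\{|x|\le3h/2\}$. For $0\le t\le h+\xi$, moving $p_t$ radially into this ball costs
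$$\int(|y|-3h/2)_+\,p_t(y)\,dy=\rho+t-3h/2+O(h^{q+1})\le\rho .$$
So $G_{V_f}(t)=\min V_f$, and $f-\mathcal Bf=c\,I((2h-|x|)_+)$. This is at most $2ch$ and vanishes for $|x|\ge3h$.

*KL uncertainty.* We first bound the gap for the continuation $r_1$. Put $H(u)=\int(e^{-r_1/u}-1)\,dy$, so that
$$\int e^{-r_1/u}p_t\,dy=1+(1-t)H(u).$$
Let $\Psi(u)=-u\log(1+H(u))-u\rho$ be the objective in (1) at $t=0$. Since $1+H(u)\ge h^qe^{ch/(2u)}$,
$$\Psi(u)\le-\frac{ch}4\qquad\text{for }u\le u_1:=\frac{ch}{4q\log(1/h)}.$$
On the other hand, $\Psi(ch/(8\rho))=-ch/8-o(h)$, and $\Psi(u)\to-\infty$ as $u\to\infty$. Hence $\Psi$ has a maximizer $u_0>u_1$. With $H=H(u_0)$, the equation $\Psi'(u_0)=0$ gives
$$\rho=-\log(1+H)+\frac{\int(-r_1/u_0)e^{-r_1/u_0}dy}{1+H}\le\frac{ch}{u_0}\cdot\frac{H+(2h)^q}{1+H}.$$
Thus $H/(1+H)\gtrsim1/\ell$. Using $u_0$ in (1) at $t=t_1$ yields
$$\Gamma_0:=G_{r_1}(t_1)-G_{r_1}(0)\ge\frac{t_1u_0H}{1+H}\gtrsim\frac h{\ell^2}.$$

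Now let $\Gamma=G_V(t_1)-G_V(0)$. Setting $E$ to zero on $\{x_1\le1/4\}$ changes $V$ by $O(\xi)$ and preserves continuity. For the modified function, the integral in (1) has $t$-derivative $-e^{-V_0/u}H(u)\le0$. So $G_V$ is within $O(\xi)$ of a nondecreasing function. By (5),
$$\max E-\min E\le\Delta+\Gamma+C\xi .$$
Monotonicity and translation equivariance of $R_P$ give $\Gamma\ge\Gamma_0-(\max E-\min E)$. Therefore $2\Gamma\ge\Gamma_0-\Delta-C\xi\ge2\Delta$.

For (b), the policy average of $\gamma\Delta Iw/2$ vanishes on the support of $j$. By (1) and $\int j=0$, its robust expectation is a constant $\vartheta\in[0,\Delta]$ independent of $t$. Then
$$f=\frac B2+\frac{\gamma\vartheta}{1-\gamma}+\frac{\gamma\Delta}2Iw$$
satisfies $f-\mathcal Bf=-r_1$. ∎

**Lemma A.2.** *Under Assumption 4.2, the bits can be chosen so that the following holds. For every weakly continuous policy with*
$$\int_{\{x_1\le1/4\}}\mathrm{TV}\big(\pi(\cdot\mid x),\mathrm{Unif}\big)\,dx\le\kappa,\tag{6}$$
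*with probability at least $1-1/n$, every $\widehat Q$ satisfies*
$$G_{V_{\widehat Q}}(t')-G_{V_{\widehat Q}}(t)\le\frac{\Delta}{4t_1}(t'-t),\qquad0\le t\le t'\le t_1.\tag{7}$$

*Proof. Step 1: choice of bits.* For $Q'$ in the $1/n$-net and $\vartheta\in n^{-1}\mathbb Z\cap[0,B]$, let $M(Q',\vartheta)$ be the set of core points at which
$$\mathbf 1\{Q'-r>\vartheta\}\ne\varphi .$$
The reward does not depend on the bits. For independent fair bits, the fractions of the cores occupied by $M(Q',\vartheta)$ are therefore independent, $[0,1]$-valued and of mean $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-N/8}$.

Since $N\gtrsim\delta^{-d}\ell^8$, a union bound gives bits for which every $M(Q',\vartheta)$ has volume at least $1/20$. Fix these bits. They do not depend on the policy.

*Step 2: the sampling event.* By (6), every Borel set $M\subseteq\mathcal Z_0$ satisfies
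$$p_-(\operatorname{vol}M-\kappa)\le\mu(M)\le p_+(\operatorname{vol}M+\kappa).$$
There are $e^{o(n)}$ sets $M(Q',\vartheta)$, and $nh^q$ grows polynomially. Hoeffding's and Chernoff's inequalities, with Lemma A.1(b), show that with probability at least $1-1/n$,
$$\min_{Q',\vartheta}\mu_n(M(Q',\vartheta))\ge\frac{p_-}{40},\qquad\mu_n(\mathrm{rim})\le p_+(d+2)\kappa,\qquad\|f-\mathcal Bf\|_n^2\lesssim h^{q+2}.$$
Work on this event. Since $h^{q+2}\ge\delta^{q+2}\ge1/n$, comparison with $f$ gives
$$\mathcal L(\widehat Q)\lesssim h^{q+2}.\tag{8}$$

*Step 3: a responsive critic has a large residual.* Suppose $Q\in\mathcal Q$ violates (7). Write $G=G_{V_Q}$, $Y=\mathcal BQ$ and $e=Q-Y$, and put
$$\omega=\gamma\,[G(t_1+\xi)-G(t_1)].$$
By convexity, $G$ has slope at least $\Delta/(4t_1)$ on $[t_1,t_1+\xi]$. Thus $\Delta\xi/t_1\lesssim\omega\lesssim\xi$. The definition of $h$ and the bound $T\ge\ell^{10}$ give, for both choices of $D$,
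$$\omega^2/T\gtrsim\ell^4h^{q+2}.\tag{9}$$
In particular, $\omega\ge\delta^{(q+2)/2}$. Since $d>(q+2)/2$, both $1/n$ and $\delta_0^d$ are $o(\omega)$.

On the cores, $Y=r+\gamma G(t_1)+\omega\varphi$. Choose $Q'$ within $1/n$ of $Q$, and $\vartheta$ within $1/n$ of $\gamma G(t_1)+\omega/2$. On $M(Q',\vartheta)$ we have $|e|\ge\omega/2-2/n\ge\omega/4$. Hence
$$\|e\|_n\ge\frac\omega4\sqrt{p_-/40}.\tag{10}$$

*Step 4: the auxiliary class detects this residual.* Because $w=0$ on the support of $\varphi$,
$$Y=r+\gamma G(t_1(1-w))+\gamma\,[G(t_1+\xi\varphi)-G(t_1)].$$
The middle term is an $O(t_1)$-Lipschitz function of $x_1-a_1$. Let $g_0$ be $r$ plus the piecewise linear interpolant of this term on $\delta_0^{-d}$ equal subintervals of $[-1,1]$. The interpolation error is $O(\delta_0^d)=o(\omega)$.

Define the trapezoids
$$\widetilde\chi_i(z)=\min\Big\{1,\frac{(b/2-\|z-z^i\|_\infty)_+}{\kappa b}\Big\}.$$
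Divide the cubes into $T$ groups of $O(\delta_0^{-d})$ cubes each, and set
$$g_k=g_0+T\omega\sum_{i\in\text{group }k}\sigma_i\widetilde\chi_i,\qquad\bar g=\frac1T\sum_{k=1}^Tg_k .$$

The function $g_0$ has range in $[\bar r/4,B-\bar r/4]$ and Lipschitz constant $O(c)+o(1)$. The added term has height and Lipschitz constant $O(T\xi/b)=o(1)$. Thus $g_k\in\mathrm{Lip}$, and Lemma D.1(b) gives $g_k\in\mathcal G_0$.

Both $\bar g-g_0$ and the last term of $Y$ lie in $[0,\omega]$, and they agree off the rim. For small $\kappa$, (10) therefore gives
$$\|Y-\bar g\|_n\le\omega\sqrt{p_+(d+2)\kappa}+o(\omega)\le\tfrac12\|e\|_n .$$
It follows that $\langle e,Q-\bar g\rangle_n\ge\|e\|_n^2/2$. The trapezoids have disjoint supports, so
$$\frac1T\sum_k\|Q-g_k\|_n^2\le\|Q-\bar g\|_n^2+T\omega^2\le CT\|e\|_n^2 .$$

Use $O=(1-\theta)Q+\theta g_k$ in (4) and average over $k$:
$$\mathcal L(Q)\ge2\theta\langle e,Q-\bar g\rangle_n-\frac{\theta^2}T\sum_k\|Q-g_k\|_n^2\ge(\theta-CT\theta^2)\|e\|_n^2 .$$
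With $\theta=1/(2CT)$, (9) and (10) give $\mathcal L(Q)\gtrsim\ell^4h^{q+2}$. By (8), $Q$ cannot be $\widehat Q$. ∎

We now combine these lemmas with the estimates of Appendix D.

*Proof of Theorem 4.3.* Part (i) follows from Lemmas D.2 and D.3 with $\epsilon=\delta^{2/(q+2)}$.

For (ii) and (iii), the uniform policy satisfies (6). Let $(x,a)\in\mathcal Z_-$ and $(x,a')\in\mathcal Z_+$. Then $t(x,a)=0$ and $t(x,a')=t_1$. Lemmas A.1(a) and A.2 give
$$Q^\pi(x,a)-Q^\pi(x,a')\le-\frac{\gamma\Delta}2,\qquad\mathcal B\widehat Q(x,a)-\mathcal B\widehat Q(x,a')\ge\frac{\gamma\Delta}4.\tag{11}$$

Fix a baseline $v$ and a state with $x_1\ge4/5$. By (11), $|\mathcal B\widehat Q-Q^\pi-v|\ge3\gamma\Delta/8$ on at least one of the two action sets. Each set has probability $1/5$, and these states have probability at least $p_-/5$. Hence $\|\mathcal B\widehat Q-Q^\pi-v\|_\mu\gtrsim\Delta$.

Finally, $\|\widehat Q-\mathcal B\widehat Q\|_\mu\lesssim\delta_0=o(\Delta)$ by Lemma D.2, and $\Delta=\widetilde\Omega(\delta^{2s/q_D})$. ∎

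## B Proof of Theorem 4.4

The upper bound follows from Appendix D. For the lower bound, we show that the actor preserves (6) and keeps its mass on the inferior actions.

*Proof of Theorem 4.4.* Every $\pi_k$ has density at least $\epsilon\ge\delta$ and has the form required in Lemma D.3. Under the tuning in (i), that lemma gives
$$\max_{k<K}\|F_k-Q^{\pi_k}\|_\infty\lesssim\epsilon\ell$$
with probability at least $1-K/n$. Lemma D.4(b) and $\operatorname{Reg}\le B$ prove (i).

For (ii), Lemma A.1(a) shows that the first inequality in (11) also holds for $Q^\star$. Since $V^\pi(x)\le\int Q^\star(x,a)\pi(da\mid x)$,
$$\operatorname{Reg}(\pi)\ge\frac{\gamma\Delta}2\int_{\{x_1\ge4/5\}}\pi(a_1\le1/5\mid x)\,dx.\tag{12}$$
If $\epsilon\ge\ell^{-4}$, exploration makes this $\gtrsim\Delta\ell^{-4}$. Assume from now on that $\epsilon<\ell^{-4}$.

*The induction hypothesis.* Put $\varsigma=\epsilon\ell$, so that $K\varsigma\le1/\ell$. By Lemma D.4(a), the context displacement and the action displacement each exceed $\varsigma$ with probability at most $1/n$. Let $Y_k=\mathcal B_k\widehat Q_k$ and define
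$$\mathcal E_k=\big\{x:\max_a|F_k-Y_k|(x,a)>\lambda/\ell^3\big\},\qquad \mathcal H_k=\Big\{x:\operatorname{dist}\Big(x,\bigcup_{i<k}\mathcal E_i\Big)>k\varsigma\Big\}.$$

We show inductively that $\mathcal X\setminus\mathcal H_k$ has volume $o(1)$, uniformly in $k\le K$, and that
$$\pi_k(a\mid x)\ge(1-4\ell^{-3})^k\tag{13}$$
whenever $x\in\mathcal H_k$ and
$$x_1\le\tfrac14-k\varsigma\qquad\text{or}\qquad\big(x_1\ge\tfrac45+k\varsigma\ \text{ and }\ a_1\le\tfrac15-k\varsigma\big).$$
Both claims hold at $k=0$. At round $k$ they imply (6), because $k\le\ell^2$. The queries are fresh, so the conclusions of Lemmas A.2 and D.2 hold with conditional probability at least $1-2/n$. We work on these events.

*The exceptional states.* For the backed-up actor, $\mathcal E_k$ is empty. For the direct actor, put $\vartheta=\lambda/\ell^3=\epsilon/\ell^4$ and take a maximal $\epsilon$-separated subset of $\mathcal E_k$, with $N'$ points.

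The residual is $2L_0$-Lipschitz. Each point therefore yields a ball in $\mathcal Z$ of radius $\vartheta/(4L_0)$ on which its absolute value is at least $\vartheta/2$. These balls are disjoint, and the query density is at least $p_-\epsilon$. Lemma D.2 gives $N'\epsilon\vartheta^{d+2}\lesssim\delta_0^2$. The $K\varsigma$-neighborhood of $\mathcal E_k$ thus has volume at most
$$CN'(\epsilon+K\varsigma)^q=\widetilde O\big(\delta^2\epsilon^{-d_{\mathcal A}-3}\big).$$
This decays polynomially because $\beta<2/(d_{\mathcal A}+3)$. Summing over at most $\ell^2$ rounds proves the volume claim.

*The density bound.* On $\mathcal Z_0$, the function $Y_k(x,\cdot)$ varies by $O(\xi)$. For $x_1\ge4/5$, its action-dependent part is
$$\frac{\gamma\Delta}2w+\gamma G_{V_{\widehat Q_k}}(t_1(1-w))+O(\Delta\delta_0).$$
By (7), the sum of the first two terms increases with $w$. Both $\xi$ and $\Delta\delta_0$ are $o(\lambda/\ell^3)$, since $\lambda\ge\delta$. Hence
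$$F_k(u,a)\ge\max_{a'}F_k(u,a')-3\lambda/\ell^3\qquad\text{for }(u,a)\in\mathcal Z_0\cup\mathcal Z_-,\ u\notin\mathcal E_k .$$
At such pairs, exponential tilting multiplies the density by at least $e^{-3/\ell^3}$.

Now let $(x,a)$ meet the conditions for (13) at round $k+1$. Every $(u,a')$ with $|u-x|\le\varsigma$ and $|a'-a|\le\varsigma$ meets them at round $k$, and has $u\notin\mathcal E_k$. The combined action kernel $\mathsf K_{\sqrt{\eta^2+\epsilon^2}}$ is symmetric. Therefore
$$\pi_{k+1}(a\mid x)\ge(1-\epsilon)(1-1/n)^2e^{-3/\ell^3}(1-4\ell^{-3})^k\ge(1-4\ell^{-3})^{k+1}.$$

This completes the induction, with total failure probability at most $2K/n$. By (13), the integral in (12) is at least $1/25-o(1)$ for $\pi_K$. ∎

## C Proofs of Theorem 4.5 and Proposition 4.6

For Theorem 4.5, we truncate the fitted spline wherever its residual is large. For Proposition 4.6, we use a class in which fitting the reward requires a spike.

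*Proof of Theorem 4.5.* Work on the event of Lemma D.2. Put $Y=\mathcal B\widehat Q$ and $e=\widehat Q-Y$. For $t>0$, let $g=I((e-t)_+)$. Since $Y$ is $L$-Lipschitz,
$$\widehat Q-g=I\big(\min\{\widehat Q,Y+t\}\big)\in\mathcal S .$$
Wherever $g>0$, some node within distance $\delta_0$ has $e>t$. Hence
$$\langle e,g\rangle_n\ge(t-2L_0\delta_0)\,\mu_n(g).\tag{14}$$
We claim that, with $C$ independent of $t$,
$$\langle e,g\rangle_n\le C\delta_0\,\mu_n(g).\tag{15}$$

In case (i), the correspondence $Q\mapsto\arg\min_{O\in\mathcal S}\|O-\mathcal BQ\|_n$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, at which $\mathcal L=0$. Since $\mathcal L\ge0$, every minimizer $\widehat Q$ is a least-squares fit of its own image $Y$. Differentiating along $\widehat Q-\theta g$ with $Y$ fixed gives $\langle e,g\rangle_n\le0$.

In case (ii), $\widehat Q$ minimizes $\|Q-\mathcal BQ\|_n$. The density floor and the Lipschitz bound give $\delta\|e\|_\infty^{d+2}\lesssim\|e\|_\mu^2\lesssim\delta_0^2$. Thus $\|e\|_\infty=o(1)$, and $\widehat Q$ stays away from $0$ and $B$. For small $\theta>0$, the function
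$$Q_\theta=\widehat Q-\theta g+\frac{\gamma\rho}{1-\gamma}\big(\min V_{\widehat Q-\theta g}-\min V_{\widehat Q}\big)$$
therefore belongs to $\mathcal S$.

In the residual of $Q_\theta$, the added constant cancels the change in the first term of (2). The second term of (2) is $1$-Lipschitz in $L^1(P)$. Consequently,
$$\|Q_\theta-\mathcal BQ_\theta-(e-\theta g)\|_\infty\le\theta\,\frac{p_+}{p_-}\,\mu(g).$$
Minimality, as $\theta\downarrow0$, gives $\langle e,g\rangle_n\le(p_+/p_-)\|e\|_n\,\mu(g)$. Lemma D.2 gives $\|e\|_n\lesssim\delta_0$. It also gives $\mu(g)\le2\mu_n(g)$, because $g$ is a nonnegative combination of the $\Lambda_{z'}$. This proves (15).

Take $t=(C+3L_0)\delta_0$. Then (14) and (15) force $\mu_n(g)=0$. Every $\Lambda_{z'}$ has positive empirical mean, so $e\le t$ at every node. The same argument with $I(\max\{\widehat Q,Y-t\})$ gives $e\ge-t$ at every node. Hence $\|e\|_\infty\lesssim\delta_0$, and contraction gives the critic bound. Lemma D.4(b) and a union bound over the rounds give the return bound. ∎

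*Proof of Proposition 4.6.* For a small constant $c>0$, put
$$h=\delta^{2/(q+2)},\qquad \psi(z)=c\big(\operatorname{dist}(a_1,\delta_0\mathbb Z)-\delta_0/4\big),\qquad\zeta(x)=c(h-\|x\|_\infty)_+ .$$
Take $r=\bar r/2+\psi$ and $p_0\equiv1$, and write $R=R_{\mathrm{Unif}}$. Since $\psi$ has action mean zero, $Q^\pi=B/2+\psi$. Let
$$\mathcal Q=\mathcal O=\mathcal S\cup\{Q_\theta=\theta+\psi-\zeta:\ \bar r/4\le\theta\le B-\bar r/4\}.$$
This class satisfies Assumption 4.2(a) and lies in $\mathcal G_0$ by Lemma D.1. Every Bellman image equals $\psi+m(Q)$, where $m(Q)=\bar r/2+\gamma R(V_Q)\in[\bar r/2,B-\bar r/2]$.

Splines are affine on each Kuhn simplex, while a kink of $\psi$ crosses the interior of each simplex. There are finitely many simplex shapes. By scaling, the $L^2(\mu)$ distance from $\psi+m$ to $\mathcal S$ is $\gtrsim\delta_0$, uniformly in $m$.

With probability at least $1-1/n$, every cell of the grid of side $1/\lceil1/\delta\rceil$ has empirical mass within a factor two of its volume. On this event, the Lipschitz bounds and $\delta=o(\delta_0)$ show that the empirical distance is also $\gtrsim\delta_0$. Moreover, $\|\zeta\|_n\lesssim h^{(q+2)/2}=\delta$ and $\mu_n(\zeta)\lesssim h^{q+1}$.

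The unique best fit to $\mathcal BQ$ is therefore $Q_\theta$ with $\theta=m(Q)+\mu_n(\zeta)$. It follows that $\mathcal L$ vanishes exactly at the $Q_\theta$ with
$$\theta=\frac B2+\frac{\gamma R(-\zeta)+\mu_n(\zeta)}{1-\gamma}.$$

Mix the uniform law with the uniform law on $[0,h/2]^q$, giving the latter weight $c'/\ell$. By convexity, this mixture is feasible for all three sets when $c'$ is small. Hence $-R(-\zeta)\gtrsim h/\ell$, and $Q^\pi-\widehat Q=B/2-\theta+\zeta\gtrsim h/\ell$ everywhere. ∎

## D Auxiliary Results

The following estimates do not depend on the hard instances. Lemmas D.2–D.4 use Assumptions 4.1 and 4.2(a).

**Lemma D.1 (Interpolation and networks).**

*(a) If $g$ is $L'$-Lipschitz on $\mathcal V$, then $Ig$ is $dL'$-Lipschitz. If $g$ is $L'$-Lipschitz on $\mathcal Z$, then $\|Ig-g\|_\infty\le L'\delta_0$. If $g$ depends only on $x$, so does $Ig$. If $g$ is convex, then $Ig\ge g$.*

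*(b) Consider $O(\delta_0^{-d})$ ReLU networks of bounded size with parameters in $[-1,1]$. If a linear combination of them has coefficients $O(\delta_0^{-d})$ and belongs to $\mathrm{Lip}$, then it belongs to $\mathcal G_0$. In particular, $\mathcal S\subseteq\mathcal G_0$.*

*Proof.* The rounding in (3) is coordinatewise monotone, has mean $z$, and moves each coordinate by at most $\delta_0$. The roundings of $z$ and $\tilde z$ therefore have mean $\ell^1$ distance $\|z-\tilde z\|_1$. These facts and Jensen's inequality prove (a).

For (b), let $N'=O(\delta_0^{-d})$ be an integer bounding the coefficients. Carry each summand through a layer as $u_+-(-u)_+$, and form the combination divided by $N'$. Copy its positive and negative parts $N'$ times and add the copies with signs. The depth is bounded, all parameters lie in $[-1,1]$, and their number is $O(\delta_0^{-d})=o(\delta^{-d}/\ell)$. For splines, use the summands $\delta_0\Lambda_{z'}$. ∎

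**Lemma D.2 (Residual).** *Suppose $\pi(da\mid x)\ge\delta\,da$. With probability at least $1-1/n$, we have $\mu_n(\Lambda_{z'})\ge\mu(\Lambda_{z'})/2>0$ for every node. On this event, $e=\widehat Q-\mathcal B\widehat Q$ satisfies $\|e\|_n+\|e\|_\mu\lesssim\delta_0$.*

*Proof.* Since $n\mu(\Lambda_{z'})\gtrsim n\delta\delta_0^d\ge1/\delta$, Chernoff's inequality gives the first claim. Compare $\widehat Q$ with $IQ^\pi\in\mathcal Q$, and use $I\mathcal B\widehat Q\in\mathcal O$:
$$\|e\|_n^2\le\mathcal L(\widehat Q)+L^2\delta_0^2\le\|IQ^\pi-\mathcal BIQ^\pi\|_n^2+\frac1n+L^2\delta_0^2\lesssim\delta_0^2 .$$
The $\Lambda_{z'}$ sum to one, and $e$ varies by $O(\delta_0)$ on the support of each. Hence
$$\|e\|_\mu^2\lesssim\sum_{z'}\mu(\Lambda_{z'})e(z')^2+\delta_0^2\lesssim\|e\|_n^2+\delta_0^2.\qquad∎$$

**Lemma D.3 (One backup).** *Suppose also that $\pi(\cdot\mid x)=\int\mathsf K_\epsilon(x,u)\pi^\circ(\cdot\mid u)\,du$ for some policy $\pi^\circ$ and some $\epsilon\in(0,1)$. On the event of Lemma D.2,*
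$$\|\mathcal B\widehat Q-Q^\pi\|_\infty\lesssim\epsilon+\epsilon^{-q/2}\delta_0 .$$

*Proof.* Comparing Gaussian densities before reflection gives $\mathsf K_\epsilon\le2^{q/2}\mathsf K_{\sqrt2\epsilon}$. By the semigroup property,
$$\pi(\cdot\mid x)\le2^{q/2}\int\mathsf K_\epsilon(x,x')\pi(\cdot\mid x')\,dx'.$$
The Lipschitz bound on $e$, Cauchy–Schwarz and $\sup\mathsf K_\epsilon\lesssim\epsilon^{-q}$ now give
$$\int|e(x,a)|\pi(da\mid x)\lesssim\epsilon+\int\mathsf K_\epsilon(x,x')\int|e(x',a)|\pi(da\mid x')\,dx'\lesssim\epsilon+\epsilon^{-q/2}\|e\|_\mu .$$
Combine this with
$$\|\mathcal B\widehat Q-Q^\pi\|_\infty\le\gamma\|V_{\widehat Q}-V^\pi\|_\infty\le\gamma\|V_e\|_\infty+\gamma\|\mathcal B\widehat Q-Q^\pi\|_\infty.\qquad∎$$

The last lemma is the HKSY actor analysis without score error.

**Lemma D.4 (Actor).** *Suppose $F_k\in\mathrm{Lip}$ for all $k$.*

*(a) For $t\ge2\epsilon$, the context displacement $|U'-x|$ and the action displacement in step 3 of Section 3.2 each exceed $2t$ with probability $O(e^{-t^2/(4\epsilon^2)})$.*

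*(b) For every $\nu$,*
$$\operatorname{Reg}(\pi_K)\lesssim\gamma^K+\epsilon+\lambda+\lambda\log\frac1{\lambda\epsilon}+\max_{k<K}\|F_k-Q^{\pi_k}\|_\infty .$$

*Proof.* Reflection does not increase displacement, so only the weighted step needs attention in (a). Since $1\le Z_k\le e^{B/\lambda}$, for $t\ge2\epsilon$,
$$\Pr(|U'-U|>t)\le2^{q/2}\exp\Big(\frac B\lambda-\frac{(1+B/\lambda)t^2}{4\epsilon^2}\Big)\le2^{q/2}e^{-t^2/(4\epsilon^2)}.$$

For (b), nonnegativity of relative entropy gives $\mathbb E[F_k(u,A')\mid U'=u]\ge\lambda\log Z_k(u)$. The density floor, applied within distance $\lambda$ of a maximizer, gives
$$\lambda\log Z_k(u)\ge\max_aF_k(u,a)-L_0\lambda+\lambda\log(\epsilon\lambda^{d_{\mathcal A}}).$$
By (a), the displacements and exploration cost a further $O(\epsilon)$. Thus $\int Q^{\pi_k}d\pi_{k+1}\ge\max_aQ^{\pi_k}-\tau_k$ at every state, where
$$\tau_k\lesssim\epsilon+\lambda+\lambda\log\frac1{\lambda\epsilon}+\|F_k-Q^{\pi_k}\|_\infty .$$
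By the approximate policy iteration bound in HKSY's Lemma D.3, this inequality implies
$$\|V^\star-V^{\pi_{k+1}}\|_\infty\le\gamma\|V^\star-V^{\pi_k}\|_\infty+\frac{\tau_k}{1-\gamma}.$$
Iterating proves (b). ∎
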